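\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{definition}[1]{\begin{trivlist}\item[\hskip\labelsep{\bfseries Definition (#1):}]}{\end{trivlist}}
\newcommand{\Hm}{H_{\max}}
\newcommand{\Reg}{\texttt{Reg}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Learning the Weights of LRFU: No-Regret Caching Against Every Stable Linear Memory of the Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small-cell Base Station (sBS) can rank files by a weighted sum of the past demands at its own cell and at neighboring cells, and cache the top of the ranking. This paper asks whether the weights can be learned online when nothing is assumed about the statistics of the demands. The benchmark is the best rule in hindsight that keeps $k$ linearly updated real counters per file and ranks files by a piecewise affine function of them. It is shown that sublinear regret is achievable whenever the update matrix has spectral radius at most one. The guarantee holds for every demand sequence and every library size, with no margin, smoothness or finite-precision assumption. Over $T$ slots, the regret is $\widetilde O(T^{1-1/(8q+8)})$ if the counters oscillate at $q$ frequencies. For non-oscillating counters and a fixed library it is $\widetilde O(T^{5/6})$, for any fixed number of counters and neighbors. This exponent is optimal in networks of four or more sBSs. Finally, the regret is linear if the spectral radius may exceed one by any fixed amount, or if all positive decreasing weights are allowed.
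\end{abstract}

\section{Introduction}
An sBS sees few requests, and the popularity of files changes while it is being estimated. A caching rule must therefore decide how much an old request counts, and how much a request at a neighboring cell counts. The Least Recently/Frequently Used (LRFU) family \cite{lee} discounts requests geometrically. Learned caches feed several such discounted counters, along with other features, to decision trees \cite{lrb}. The cache hit of these rules depends on real parameters whose best values are not known in advance.

Krishnendu et al.\ \cite{source} studied caching with demands that are correlated across time and sBSs. They bounded the performance of weighted combinations of caches, and of a sliding-window LRFU, in terms of discrepancies of the demand process. They closed by asking whether LRFU improves when the demands themselves are weighted, and how those weights should be chosen. The present paper takes up this question in its assumption-free form: can an sBS match the best weights in hindsight on every demand sequence?

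Self-tuning caches such as ARC \cite{arc} and LeCaR \cite{lecar} were designed to balance recency and frequency online, and LRFU with a fixed parameter has a competitive analysis \cite{ckz}. Regret bounds are known against the best static cache \cite{paschos,bbs} and against finite-state prefetchers \cite{joshi}. A real counter has infinitely many states, so these bounds do not cover it. In regression, one can hedge over a grid of forgetting factors \cite{jc,wgy}, or compete with linear dynamical systems under a convex loss \cite{hsz}. The cache hit, however, is discontinuous in the weights.

Discontinuity is usually fatal in worst-case online learning. A single real threshold is not learnable \cite{littlestone}, and one-parameter families of algorithms can force linear regret \cite{gr}. Positive results therefore assume dispersed or smoothed instances \cite{bdv,bst}. For thresholded linear filters, also called recurrent perceptrons, sample complexity bounds are known for independent examples \cite{ds}. I am not aware of a published sublinear worst-case regret bound for the classes considered here. The contributions are as follows.
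\begin{itemize}
\item A caching policy is given whose regret is sublinear against all rules built from finitely many stable linear counters (Theorem~\ref{thm:main}). The bound does not depend on the number of files, and is polynomial in the numbers of counters and sBSs. For random demands, it gives a guarantee on the conditional cache hit used in \cite{source}, with no discrepancy term (Corollary~\ref{cor:random}).
\item The underlying fact is that a stable linear filter driven by bounded integers cannot reveal its parameters quickly through signs. All of its comparisons between files over $T$ slots can be reproduced online from $o(T)$ bits (Theorem~\ref{thm:bits}).
\item Both stability and a limit on the number of counters are shown to be necessary. For non-oscillating counters and a fixed library, the exponent $5/6$ is shown to be optimal (Theorem~\ref{thm:lower}).
\end{itemize}
The results concern what is achievable. The policy is not computationally efficient.

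\section{System Model}
There are $M$ sBSs, $N$ files of sizes $\mathcal L_1,\dots,\mathcal L_N$, and $T\ge2$ slots. The number of requests for file $f$ at sBS $b$ in slot $t$ is the integer $D_{f,b}(t)\ge0$, and $\bm D_f(t):=(D_{f,b}(t))_{b\le M}$. Each sBS receives at most $R$ requests per slot. The demands are otherwise arbitrary. The cache under study is that of sBS $1$, which learns the demands of all $M$ sBSs at the end of each slot. Every sBS can run its own copy of the policy on its own neighborhood.

\subsection{Caching Policy}
As in \cite{source}, coded caching allows fractions of files to be stored, and the cache may be refilled before each slot. The feasible caches form the convex set $\mathcal C:=\{\bm\pi\in[0,1]^N:\sum_f\pi_f\mathcal L_f\le C\}$. The cache hit in slot $t$ is
\[
\mathcal R_t(\bm\pi):=\sum_f D_{f,1}(t)\,\pi_f\,\mathcal L_f\in[0,\Hm].
\]
A policy chooses $\bm\pi_t\in\mathcal C$ from the demands of slots $1,\dots,t-1$.

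\begin{definition}{Counter rule}
A rule $\psi=(A,B,\varphi)$ with $k$ counters has matrices $A\in\mathbb R^{k\times k}$ and $B\in\mathbb R^{k\times M}$. For each file it maintains
\begin{equation}\label{eq:counter}
\bm h_f(1)=0,\qquad \bm h_f(t+1)=A\bm h_f(t)+B\bm D_f(t).
\end{equation}
Its cache $\bm\pi^\psi_t$ is filled in decreasing order of the scores $\varphi(\bm h_f(t))$, with ties broken by file index. The function $\varphi$ is computed by a binary tree. Each internal node branches on whether an affine function of the counters is nonnegative, and each leaf outputs an affine function of the counters.
\end{definition}

If $\varphi(\bm h)=\bm c^\top\bm h$, the score is $\sum_{j\ge0}\bm c^\top A^jB\,\bm D_f(t-1-j)$. This is LRFU with weights across both time and sBSs. One counter gives geometric discounting with arbitrary weights on the neighbors. A diagonal $A$ mixes several time scales, complex eigenvalues capture periodic demands, and a nilpotent $A$ gives arbitrary weights on a window of $k$ slots. Trees with more leaves cover tree ensembles and ReLU networks applied to the counters.

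\begin{definition}{Stability and frequencies}
A rule is \emph{stable} if every eigenvalue $z$ of $A$ has $|z|\le1$. Its \emph{frequencies} are the distinct values in $(0,\pi]$ of $|\arg z|$ over the nonzero eigenvalues. The class $\Psi(k,q,P)$ consists of all stable rules with $k$ counters, at most $q$ frequencies and at most $P$ leaves.
\end{definition}

Every rule with $k$ counters has at most $\lceil k/2\rceil$ frequencies. The case $q=0$ means that all eigenvalues lie in $[0,1]$.

\subsection{Problem Statement}
The goal is to make the regret
\[
\Reg_T(\Psi):=\sup_{\psi\in\Psi}\sum_{t=1}^T\mathcal R_t(\bm\pi_t^\psi)-\sum_{t=1}^T\mathcal R_t(\bm\pi_t)
\]
small on every demand sequence. If the parameters of $\psi$ were limited to $b$ bits in total, exponential weights would give $O(\Hm\sqrt{bT})$. Here they are arbitrary real numbers. Throughout, $O(\cdot)$ hides absolute constants, $\widetilde O(\cdot)$ shows only the power of $T$, and
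\[
\lambda:=\log_2(2kMRT),\qquad X:=T^{1/(q+1)},\qquad Y:=\max\{X^{1/4},(X/N)^{1/3}\}.
\]

\section{Online Learning of the Weights}
The main result of the paper is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, on every demand sequence, Algorithm~\ref{alg} satisfies $\Reg_T(\Psi(k,q,P))\le\mathcal E_T$, where
\[
\mathcal E_T:=c\,\Hm\,P\,k^{5/2}M^2R\,\lambda\,
\min\Big\{T^{\,1-\frac1{8(q+1)}},\ N^{1/6}\,T^{\,1-\frac1{6(q+1)}}\Big\}.
\]
\end{theorem}

Since the bound holds on every sequence, it also applies to random demands with any dependence across time and sBSs.

\begin{corollary}\label{cor:random}
Let the demands have any joint law, and let $Z_1^{t-1}$ denote the demands before slot $t$. With probability at least $1-\delta$,
\[
\sum_{t=1}^T\mathbb E[\mathcal R_t(\bm\pi_t)\mid Z_1^{t-1}]\ \ge
\sup_{\psi\in\Psi(k,q,P)}\sum_{t=1}^T\mathbb E[\mathcal R_t(\bm\pi^\psi_t)\mid Z_1^{t-1}]
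-3\mathcal E_T-\Hm\sqrt{2T\ln\tfrac4\delta}.
\]
\end{corollary}

Two observations can be made. First, the library may be far larger than the horizon. Second, for $q=0$ the regret is $\widetilde O(\min\{T^{7/8},N^{1/6}T^{5/6}\})$. Adding time scales or neighbors thus changes the factor in front, but not the exponent.

\subsection{Algorithm}
A \emph{test} is a choice of $(A,B)$ together with $a\in\mathbb R$ and $\bm c,\bm c'\in\mathbb R^k$. Its outcomes in slot $t$ are the signs, in $\{-1,0,1\}$, of
\begin{equation}\label{eq:test}
a+\bm c^\top\bm h_f(t)+\bm c'^\top\bm h_g(t)
\end{equation}
for all ordered pairs of files $(f,g)$. The next theorem is proved in Section~\ref{sec:bits}.

\begin{theorem}\label{thm:bits}
There are a deterministic decoder and a length $W_0=O(k^5M^4R^2\lambda^2\,T/Y)$ with the following property. Take any demand sequence, and any test whose $k\times k$ matrix $A$ is stable with at most $q$ frequencies. Then there is a string of $W_0$ bits such that, for every $t\le T$, the decoder computes all outcomes in slot $t$ from the string and the demands before slot $t$.
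\end{theorem}

The ranking made by a rule in $\Psi(k,q,P)$ is determined by the shape of its tree and by at most $2P^2$ tests: one for each internal node, and one for each ordered pair of leaves. Hence strings of length $W=2P^2W_0+O(P)$ suffice to reproduce the caches of any such rule. Each string $\xi\in\{0,1\}^W$ defines a policy $\bm\pi^\xi_t$, which is taken to cache nothing if decoding fails. The algorithm averages these policies. This way of turning short descriptions into experts follows \cite{bps}.

\begin{algorithm}[h]
\caption{Cache placement}\label{alg}
\begin{algorithmic}[1]
\State Set $\eta=\sqrt{8W\ln2/T}$ and $w_\xi=1$ for all $\xi\in\{0,1\}^W$.
\For{$t=1,\dots,T$}
\State Run the decoder of Section~\ref{sec:bits} on each $\xi$ to get $\bm\pi_t^\xi$.
\State Cache $\bm\pi_t=\sum_\xi w_\xi\bm\pi_t^\xi\big/\sum_\xi w_\xi$.
\State Observe the demands and set $w_\xi\gets w_\xi\exp\big(\eta\,\mathcal R_t(\bm\pi^\xi_t)/\Hm\big)$.
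\EndFor
\end{algorithmic}
\end{algorithm}

\emph{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:random}:}
The cache hit is linear in the cache. By \cite[Theorem 2.2]{cbl}, the algorithm is therefore within $\Hm\sqrt{TW\ln2/2}\le\mathcal E_T$ of the best string. On each demand sequence, every rule has the same caches as some string. This proves the theorem.

For the corollary, apply the Azuma--Hoeffding inequality to the $2^W$ strings and to the algorithm. With probability at least $1-\delta$, each of them has a total cache hit within $\mathcal E_T+\Hm\sqrt{T\ln(4/\delta)/2}$ of the sum of its conditional means. Use this once for the algorithm and once for the string that reproduces $\psi$. \done

\subsection{Limits of Learning the Weights}
The next theorem shows that the hypotheses of Theorem~\ref{thm:main} are needed. It is proved in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:lower}
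Let there be two files of unit size, with $C=R=1$ and $M=4$, and let the scores be linear. For each class below, all sufficiently large $T$, and every possibly randomized policy, some demand sequence forces the stated expected regret.
\begin{enumerate}
\item[(a)] One counter, with $A\in(0,1)$ and $B$ positive: $\Omega(T^{5/6}/\log T)$.
\item[(b)] One counter, with $A\in(0,1+\epsilon]$ for a fixed $\epsilon\in(0,1]$ and $B$ positive: $\Omega(\sqrt\epsilon\,T)$.
\item[(c)] All weights that are positive and decrease with the age of the request: $(T-1)/2$.
\end{enumerate}
\end{theorem}

By (a), the minimax regret against $\Psi(k,0,P)$ is $T^{5/6}$ up to logarithmic factors, for unit sizes, $C=1$, and all fixed $k,P,R\ge1$, $N\ge2$ and $M\ge4$. By (b), spectral radius one is the exact threshold for sublinear regret.

\section{Remarks and Future Directions}
The weights of LRFU can be learned from arbitrary demands if they come from a bounded number of stable counters, whereas positivity and monotonicity alone do not suffice. The window LRFU of \cite{source} has only $T$ settings. Adding these as experts makes the same policy compete with every window length, at no change in the order of the bound.

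Theorem~\ref{thm:bits} is not specific to caching. Take $N=1$ and run the halving algorithm \cite{littlestone} on the strings. This predicts the output of any stable recurrent perceptron of fixed order, on any stream of bounded counts, with $o(T)$ mistakes. When $q=0$, the number of mistakes is $\widetilde O(T^{2/3})$.

Three questions remain open. The first is whether sublinear regret is possible in polynomial time for fixed $k$ and $M$. The second is the exponent for $q=0$ and unbounded libraries, which lies between $5/6$ and $7/8$. The third is whether the exponent must grow with the number of frequencies.

\section{Proof of Theorem~\ref{thm:bits}}\label{sec:bits}
The decoder works in short windows. At the start of each window, it settles the outcomes for every possible continuation of the demands. Usually one short message does this. A further message is needed only when some test value is comparable in size to the effect of changing the continuation. Lemma~\ref{lem:scales} shows that there are few such sizes. Lemma~\ref{lem:relation} shows that stability prevents the same size from causing trouble often.

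\subsection{Two Lemmas}
The first lemma is a form of a lemma of Goemans (see \cite{radzik}).

\begin{lemma}\label{lem:scales}
Let $\bm\alpha\in\mathbb R^D$, and let $V$ be the set of positive numbers $\langle\bm\alpha,\bm y\rangle$ with $\bm y\in\{-R,\dots,R\}^D$. Let $u_1=\min V$, and let $u_{s+1}$ be the least element of $V$ above $2u_s$, for as long as one exists. The intervals $[u_s,2u_s]$ cover $V$, and their number is $\sigma=O(D\log(2DR))$.
\end{lemma}
\emph{Proof:} The covering is clear. Since $u_{s+1}>2u_s$, the $2^\sigma$ subset sums of the $u_s$ are distinct. Each equals $\langle\bm\alpha,\bm y\rangle$ for an integer vector with $\|\bm y\|_\infty\le\sigma R$. Hence $2^\sigma\le(2\sigma R+1)^D$. \done

Next, fix $r,p\ge1$ and integers $0=e_0<e_1<\dots<e_r$. For $\bm z\in\mathbb C^r$, put $y_l=z_l^p$ and
\[
\kappa_i(\bm z):=(-1)^{r-i}\,
\frac{\det\,[y_l^{e_j}]_{1\le l\le r,\ j\ne i}}{\det\,[y_l^{\,j}]_{1\le l\le r,\ 0\le j<r}},
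\qquad i=0,\dots,r.
\]
Up to sign, $\kappa_i$ is a Schur polynomial in $y_1,\dots,y_r$, so it is defined for all $\bm z$. When the $y_l$ are distinct, expanding a determinant with a repeated row shows that $\sum_i\kappa_iy^{e_i}$ is divisible by $\prod_l(y-y_l)$. By continuity, this holds for all $\bm z$. Thus $\sum_i\kappa_ix^{pe_i}$ is divisible by $\prod_l(x-z_l)$. Consequently, if $(U(t))_{t\ge t_0}$ obeys the linear recurrence with characteristic polynomial $\prod_l(x-z_l)$, then
\begin{equation}\label{eq:rel}
\sum_{i=0}^r\kappa_i(\bm z)\,U(t_0+pe_i)=0 .
\end{equation}

\begin{lemma}\label{lem:relation}
Suppose that $0<|z_l|\le1$ for all $l$, and that $|\arg z_l|$ takes at most $q$ values in $(0,\pi]$. Then there is $p\le T$ such that every subset of $\{1,\dots,T\}$ with more than $13r^2T/X$ elements contains $r+1$ elements $t_i=t_0+pe_i$, with $0=e_0<\dots<e_r$, for which
\begin{equation}\label{eq:ratio}
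\kappa_r(\bm z)\neq0\qquad\text{and}\qquad|\kappa_i(\bm z)|\le\Gamma\,|\kappa_r(\bm z)|\ \text{ for all } i,\qquad\text{where }\Gamma:=2T^{r^2}.
\end{equation}
\end{lemma}
\emph{Proof:} The first step is a use of Dirichlet's theorem familiar from zero bounds for sparse polynomials \cite{canetti}. Let $Q=\lfloor X\rfloor\ge X/2$. By simultaneous approximation of the $q$ frequencies, there is $1\le p\le Q^q\le T/X$ such that $|\arg y_l|\le2\pi/Q$ for all $l$.

Cut each residue class modulo $p$ in $\{1,\dots,T\}$ into runs of $\lfloor Q/(6r)\rfloor+1$ consecutive members, the last run possibly shorter. There are at most $6rT/Q+p\le13rT/X$ runs. Some run therefore contains $r+1$ elements of the subset, and for these $e_r\le Q/(6r)$.

Order the variables so that $|y_1|\ge\dots\ge|y_r|$, and write $|\bm y|^\mu=\prod_l|y_l|^{\mu_l}$. The following standard facts are used \cite[Chapter I]{macdonald}. A Schur polynomial $s_\mu$ has nonnegative integer coefficients and contains the monomial $\bm y^\mu$. All its exponent vectors are majorized by $\mu$. If it arises from exponents $e'_1<\dots<e'_r$, its coefficients sum to $\prod_{i<j}(e'_j-e'_i)/(j-i)$, which here is at most $T^{r^2}$.

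Write $\kappa_r=s_\mu(\bm y)$. Its degree is at most $re_r\le Q/6$, so each of its monomials has argument in $[-\pi/3,\pi/3]$. Hence $|\kappa_r|\ge|\bm y|^\mu/2>0$. For $i<r$, write $\kappa_i=\pm s_\nu(\bm y)$. Omitting $e_i$ instead of $e_r$ can only increase the sorted exponents, so $\nu_l\ge\mu_l$ for all $l$. Since $|y_l|\le1$,
\[
|\kappa_i|\le T^{r^2}|\bm y|^\nu\le T^{r^2}|\bm y|^\mu\le\Gamma|\kappa_r|,
\]
as claimed. \done

The last display is the only place where stability is used.

\subsection{Parameters and Messages}
Append an unused counter with eigenvalue $1$. This changes only constants, and the new number of counters is again called $k$. Let $z_1,\dots,z_r$ be the nonzero eigenvalues of $A$ with multiplicity, so that $r\ge1$. The quantity \eqref{eq:test} equals
\[
a+\sum_{s<t}\big\langle\bm\alpha_{t-1-s},(\bm D_f(s),\bm D_g(s))\big\rangle,
\qquad \bm\alpha_j:=(\bm c^\top A^jB,\ \bm c'^\top A^jB)\in\mathbb R^{2M}.
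\]
By the Cayley--Hamilton theorem, $(\bm\alpha_j)_{j\ge0}$ obeys the recurrence with characteristic polynomial $x^{k-r}\prod_l(x-z_l)$. The test is thus described by
\[
\theta=(a,\bm\alpha_0,\dots,\bm\alpha_{k-1},\operatorname{Re}\bm z,\operatorname{Im}\bm z)\in\mathbb R^d,\qquad d=O(kM).
\]
Let $\Theta_0$ be the set of $\theta$ for which $\prod_l(x-z_l)$ has real coefficients. On $\Theta_0$, the recurrence defines each coordinate of $\bm\alpha_j$ as a real polynomial in $\theta$ of degree at most $j+1$. The true parameter is denoted by $\theta^*$.

The string is a sequence of messages written by an encoder who knows $\theta^*$ and the demands. The decoder maintains the set $\Theta\subseteq\Theta_0$ of parameters consistent with the messages read so far. This set only shrinks, and it always contains $\theta^*$. A polynomial is \emph{decided} if its sign is constant on $\Theta$.

A family of $m$ real polynomials of degree at most $\Delta$ in $d\ge2$ variables has at most $(50\Delta m)^d$ sign patterns \cite[Theorem 6.2.1]{matousek}. So if the decoder knows the family, all its signs at $\theta^*$ can be sent in
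\begin{equation}\label{eq:cost}
O\big(d\log(2\Delta m)\big)\ \text{bits}.
\end{equation}
Every polynomial below has degree $O(kT)$.

Put $J:=8(r+1)\Gamma$. To \emph{measure $F$ against $u$} means to send the signs of $F-(j/J)u$ for all integers $|j|\le J^2$. This has the following effect.
\begin{itemize}
\item[($*$)] If $u>0$ on $\Theta$ and $|F/u|\le J$ at $\theta^*$, then from that moment on, $F/u$ is within $1/J$ of its value at $\theta^*$ everywhere on $\Theta$.
\end{itemize}

Let $n=\lceil Y\rceil$ and $\ell=\lceil T/Y\rceil$. Since $1\le Y\le T^{1/3}$, it follows that $n\le\ell\le T$. For an array $\bm x=(\bm x_0,\dots,\bm x_{n-1})\in\mathbb Z^{2Mn}$, define the polynomial $v_{\bm x}:=\sum_{j<n}\langle\bm\alpha_j,\bm x_j\rangle$. Define also the family
\[
\mathcal G:=\Big\{a+\sum_{j<T}\langle\bm\alpha_j,\bm x_j\rangle:\ \bm x_j\in\{0,\dots,2R\}^{2M},\ \text{at most $3\ell$ of the $\bm x_j$ are nonzero}\Big\}.
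\]
It does not depend on the demands, and $\log|\mathcal G|=O(M\ell\lambda)$.

\subsection{The Decoder}
\textbf{Preamble.} The string begins with four messages.
\begin{enumerate}
\item Send $r$, and the integer $p$ that Lemma~\ref{lem:relation} gives for $\theta^*$.
\item Send the signs of $v_{\bm y}-v_{\bm y'}$ and $v_{\bm y}-2v_{\bm y'}$ for all $\bm y,\bm y'\in\{-R,\dots,R\}^{2Mn}$. The decoder can now run the construction of Lemma~\ref{lem:scales}. It obtains polynomials $u_1,\dots,u_\sigma$ that are positive on $\Theta$, with $\sigma=O(Mn\lambda)$. Each $v_{\bm y}$ is decided. Either it vanishes on $\Theta$, or there is an $s$ such that $u_s\le|v_{\bm y}|\le2u_s$ on all of $\Theta$.
\item Measure $G-G'$ against $u_s$, for all $G,G'\in\mathcal G$ and all $s$.
\item For every tuple $0=e_0<\dots<e_r$ with $pe_r<T$, put $\omega_i:=\operatorname{Re}(\kappa_i\overline{\kappa_r})$, so that $\omega_r=|\kappa_r|^2$. Send the sign of $\omega_r$, and measure each $\omega_i$ against $\omega_r$. Also measure $\sum_{i=0}^r\omega_iG_i$ against $\omega_ru_s$, for all $G_0,\dots,G_r\in\mathcal G$ and all $s$.
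\end{enumerate}
The signs in each step are sent jointly. Since $\log J=O(k^2\lambda)$, \eqref{eq:cost} bounds the length of the preamble by $O(k^3M^2\lambda\ell)$.

\textbf{Windows.} Time is cut into windows of $n$ slots. Consider the window that starts at slot $\tau$. A \emph{query} is a triple $(f,g,t)$ with $t\le T$ in the window. Files not requested before $\tau$ are represented by a single one of them, so there are at most $(MRT+1)^2n$ queries. The \emph{candidates} of a query are the polynomials
\[
a+\sum_{s<\tau}\big\langle\bm\alpha_{t-1-s},(\bm D_f(s),\bm D_g(s))\big\rangle+v_{\bm x},
\qquad \bm x\in\{0,\dots,R\}^{2Mn}.
\]
The decoder knows them at the start of the window. Whatever is requested during the window, the value \eqref{eq:test} in slot $t$ is one of the candidates, and by that slot the decoder knows which one.

At the start of the window, the following \emph{round} is repeated until all candidates are decided. For each query with an undecided candidate, the decoder selects the first one in a fixed order. A single joint message then gives the sign of every selected candidate and measures it against every $u_s$.

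Each round decides the selected candidates, so the repetition ends. The decoder then knows every outcome in the window. By \eqref{eq:cost}, one round costs $O(k^3M\lambda)$ bits. It remains to bound the number of rounds.

\subsection{Counting the Rounds}
There are at most $\lceil T/n\rceil$ rounds that are last in their window. Consider any other round. Among the queries that still have an undecided candidate after it, choose one with the smallest $t$. The candidate $F$ that was selected for this query in this round is called an \emph{anchor}, and $t$ is its \emph{time}. An anchor is undecided just before its round. Since decided candidates stay decided, the times of successive anchors are nondecreasing.

\emph{Step 1: every anchor $F$ satisfies $u_s\le|F|\le2u_s$ at $\theta^*$ for some $s$.}
Let $F+v_{\bm y}$ be a candidate of the same query that is undecided after the round. Since $F$ is then decided, $v_{\bm y}$ does not vanish on $\Theta$. Hence $u_s\le|v_{\bm y}|\le2u_s$ on $\Theta$ for some $s$. The round has decided $F\pm u_s$ and $F\pm2u_s$. If $|F|<u_s$ at $\theta^*$, the same holds on all of $\Theta$, and $F+v_{\bm y}$ has the constant sign of $v_{\bm y}$. If $|F|>2u_s$ at $\theta^*$, then likewise $F+v_{\bm y}$ has the constant sign of $F$. Both cases are contradictions. Call this $s$ the \emph{scale} of the anchor.

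\emph{Step 2: anchors fall into few types.}
At the start of a window, list the earlier slots in which $\bm D_f\ne0$. Let $i\ell$ be the largest multiple of $\ell$ not exceeding their number. The demands for $f$ in the first $i\ell$ listed slots form the \emph{head} of $f$. The demands in the remaining slots, fewer than $\ell$, form its \emph{tail}. All empty heads are identified.

At most $MRT/\ell\le K:=MRY$ nonempty heads ever occur, and at most $\min\{N,K\}$ of them occur in any one window. Each occurs in a run of consecutive windows. Two nonempty heads that occur together therefore do so in the first window of the later one. So the number of ordered pairs of heads that ever occur together is at most $1+2K(\min\{N,K\}+1)$.

The \emph{type} of an anchor consists of its scale and the ordered pair of heads of its two files. There are $O(\sigma K\min\{N,K\})$ types.

Fix a type, and write $u$ for its $u_s$. Let $U(t)$ be the contribution of its two heads to \eqref{eq:test} in slot $t$. An anchor of this type with time $t$ has the form
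\begin{equation}\label{eq:split}
F=U(t)+G,\qquad G\in\mathcal G,
\end{equation}
where $G$ collects $a$, the two tails and $v_{\bm x}$. Let $t^*$ be the time of the first anchor of the type. Both heads lie before $t^*$. Hence, for every $\theta\in\Theta_0$, the sequence $(U(t))_{t\ge t^*+k}$ obeys the recurrence with characteristic polynomial $\prod_l(x-z_l)$.

\emph{Step 3: anchors of one type have distinct times.}
Suppose that $F_0$ and a later anchor $F_1$ have the same type and time. By \eqref{eq:split},
\[
\frac{F_1}u=\frac{F_0}u+\frac{G_1-G_0}u .
\]
At $\theta^*$, both terms on the right have absolute value at most $4$. Both were measured before the round of $F_1$. By ($*$), just before that round, $F_1/u$ was everywhere within $2/J<1$ of its value at $\theta^*$. That value has modulus at least $1$. So $F_1$ was already decided, a contradiction.

\emph{Step 4: each type has at most $k+13r^2T/X$ anchors.}
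Suppose otherwise, and discard the first $k$ anchors of the type. By Step 3, the remaining times are distinct and at least $t^*+k$. Lemma~\ref{lem:relation} gives anchors $F_0,\dots,F_r$, created in this order, whose times $t_i=t_0+pe_i$ satisfy \eqref{eq:ratio} at $\theta^*$.

Multiply \eqref{eq:rel} by $\overline{\kappa_r}$ and take real parts. This gives $\sum_i\omega_iU(t_i)=0$ on $\Theta_0$. By \eqref{eq:split}, the heads cancel:
\[
\sum_{i=0}^r\omega_iF_i=\sum_{i=0}^r\omega_iG_i=:E .
\]
The preamble ensures that $\omega_r>0$ on $\Theta$, so on $\Theta$
\begin{equation}\label{eq:key}
\frac{F_r}u=\frac E{\omega_ru}-\sum_{i<r}\frac{\omega_i}{\omega_r}\cdot\frac{F_i}u .
\end{equation}
At $\theta^*$ one has $|\omega_i/\omega_r|\le\Gamma$ and $|F_i/u|\le2$ for all $i\le r$, and hence $|E/(\omega_ru)|\le2(r+1)\Gamma\le J$. The ratios $E/(\omega_ru)$ and $\omega_i/\omega_r$ were measured in the preamble. The ratios $F_i/u$ with $i<r$ were measured in earlier rounds. By ($*$) and \eqref{eq:key}, just before the round of $F_r$, the ratio $F_r/u$ was everywhere within
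\[
\frac{1+r(\Gamma+3)}J<1
\]
of its value at $\theta^*$. That value has modulus at least $1$, so $F_r$ was already decided. This is again a contradiction.

\emph{Step 5: the total length.}
By Steps 2 and 4, the number of anchors is
\[
O\big(\sigma K\min\{N,K\}\,k^2\,T/X\big)=O\big(k^2M^3R^2\lambda\;Y^2\min\{N,Y\}\;T/X\big).
\]
The definition of $Y$ gives $Y^3\min\{N,Y\}\le X$. The total number of rounds is therefore $O(k^2M^3R^2\lambda\,T/Y)$. Multiplying by the cost of a round and adding the preamble gives $O(k^5M^4R^2\lambda^2T/Y)$ bits. The decoder knows the length of each message before reading it, and the string is padded to length $W_0$. \done

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
In each part, the demands are drawn at random independently of the policy. It suffices to bound the regret in expectation over this draw.

In a \emph{trial slot}, sBS $1$ receives one request for a uniformly random file, sBS $2$ receives one request for the other file, and nothing else is requested. Outside trial slots, sBS $1$ receives no request. The rules used below weight sBSs $1$ and $2$ equally, so a trial slot adds nothing to the difference $S$ between the scores of files $1$ and $2$.

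Every policy has expected cache hit at most $1/2$ in a trial slot. Now consider a rule that holds, throughout $\nu$ trial slots, the file that sBS $1$ requests more often in them. Its expected cache hit is at least $\nu/2+\sqrt\nu/4$, because a sum of $\nu$ independent uniform signs has mean modulus at least $\sqrt{\nu/3}$.

\subsection{Parts (b) and (c)}
In slot $1$, sBS $3$ requests file $1$ and sBS $2$ requests file $2$.

For (c), all later slots are trial slots. Give a request of age $j\ge0$ the weight $2^{-j}(1+s_j/4)$ at sBS $3$, where $s_j\in\{\pm1\}$, and the weight $2^{-j}$ elsewhere. These weights are positive and decreasing. In slot $t\ge2$, the sign of $S$ is $s_{t-2}$. The signs can thus be chosen in hindsight to hit in every trial slot, and the expected regret is at least $(T-1)/2$.

For (b), the standard device of extracting digits from a real weight is used (compare \cite{ks}). Take an integer $p\ge2$ with $p=O(1/\epsilon)$ and $4^{1/p}\le1+\epsilon$. After slot $1$ there are $\lfloor(T-1)/p\rfloor$ phases of $p$ slots. Phase $i$ begins with $p-1$ trial slots. Let $s_i=1$ if sBS $1$ requested file $1$ in at least half of them, and $s_i=-1$ otherwise. In the last slot of the phase, sBS $2$ requests file $2$ if $s_i=1$, and file $1$ otherwise.

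Consider the rule with $A=4^{1/p}$ and $B=(1,1,1+\sum_is_i4^{-i},1)$. Phase $i$ maps $S$ to $4S-s_i$. By induction, $S=\sum_{j\ge1}s_{i+j-1}4^{-j}$ at the start of phase $i$, where the sum runs over the remaining phases. Its sign is $s_i$. The rule therefore gains at least $\sqrt{p-1}/4$ in expectation per phase, which is $\Omega(\sqrt\epsilon\,T)$ in total.

\subsection{Part (a)}
Let $L=\lfloor(T/3)^{1/3}\rfloor$, $\rho=2^{-1/L}$ and $\varepsilon=2^{-L^2}$. The rule has $A=\rho$ and $B=(1,1,w,\varepsilon)$, where $w\in[1/2,1]$ is chosen at the end. Then
\[
S=y_1+wy_2+\varepsilon y_3 ,
\]
where each $y_i$ evolves as $y_i\gets\rho y_i+x_i$. Outside trial slots, the inputs $x_1,x_2,x_3\in\{-1,0,1\}$ are set freely through the requests at sBSs $2$, $3$ and $4$.

\begin{lemma}\label{lem:steer}
Let $h\ge1$ be an integer and $I=h+3+\lceil\log_2L\rceil$. In $IL$ slots, $y_i$ can be steered from any value in $[-1,1]$ to within $2^{-hL}$ of any target in $[-1/2,1/2]$.
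\end{lemma}
\emph{Proof:} The old value is multiplied by $2^{-I}$, so the inputs must approximate some $\beta$ with $|\beta|\le1$. By binary expansion, they can contribute $2^{1-I}\sum_{j<L}a_j\rho^j$ for any integers $|a_j|<2^I$.

The numbers $1,\rho,\dots,\rho^{L-1}$ are linearly independent over $\mathbb Q$. Let $H=2^{h+1}$. By the pigeonhole principle, there is $\gamma=\sum_{j<L}g_j\rho^j$ with integers $|g_j|\le H$ and $0<|\gamma|\le LH^{1-L}$. The numbers $2\gamma\rho^i$, $0\le i<L$, are also independent over $\mathbb Q$. Their coordinate vectors thus form a basis of $\mathbb R^L$, and have integer entries of size at most $2H$.

Expand $(2^{I-1}\beta,0,\dots,0)$ in this basis and round the coefficients to the nearest integers. The resulting integer vector $(a_j)$ has $|a_j|\le2^{I-1}+LH<2^I$, and
\[
\Big|2^{1-I}\sum_{j<L}a_j\rho^j-\beta\Big|\le2^{1-I}L|\gamma|\le LH^{-L}\le2^{-hL},
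\]
as required. \done

Put $I_0=5+\lceil\log_2L\rceil$ and $m=\lfloor L/(I_0+1)\rfloor$, so that $1\le m\le L/8$ for large $L$. The construction maintains an interval of values of $w$, initially $[1/2,1]$. It has $L$ epochs of $m$ phases each, and every phase shrinks the interval by a factor of $4$. The length of the interval therefore always exceeds $2\varepsilon$.

Suppose that an epoch starts with the interval $[w_0,w_0+\delta]$. By Lemma~\ref{lem:steer} with $h=L+2$, steer $y_1$ to $-\varepsilon w_0/\delta$ and, at the same time, $y_2$ to $\varepsilon/\delta$. This setup takes at most $2L^2$ slots, and each error is at most $\varepsilon2^{-2L}$. Neither $y_1$ nor $y_2$ receives further input in the epoch.

In each phase, let $\bar w$ be the midpoint of the current interval. By Lemma~\ref{lem:steer} with $h=2$, spend $I_0L$ slots steering $y_3$ to $-\rho^j(\bar w-w_0)/\delta$. Here $j$ is the number of slots from the end of the setup to the end of this steering. Since $I_0L\le j\le L^2$, the target is admissible and $\rho^j\ge2^{-L}$. At that moment,
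\[
\Big|S-\varepsilon\rho^j\,\frac{w-\bar w}\delta\Big|\le3\varepsilon2^{-2L}.
\]
If $w$ lies in the top or the bottom quarter of the current interval, then $|w-\bar w|/\delta\ge4^{-m}\ge2^{-L/4}$. In that case $S$ has the sign of $w-\bar w$.

The phase ends with $L$ trial slots, during which this sign does not change. Keep the top quarter if sBS $1$ requested file $1$ in at least half of them, and the bottom quarter otherwise.

The construction uses at most $3L^3\le T$ slots, and the remaining slots are left empty. Any $w$ in the final interval holds the more requested file in each of the $mL$ phases. The expected regret is therefore at least $mL\sqrt L/4=\Omega(T^{5/6}/\log T)$. \done

\end{document}
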